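\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{An Isoperimetric Approach to Exact Cluster Extraction without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A polynomial time algorithm is given which extracts a cluster exactly from one seed vertex, without assuming that the cluster is an expander. The graph has $n$ vertices and independent edges. Every pair is an edge with probability at least $q$, and the pairs leaving the cluster have probability exactly $q$. The probabilities are otherwise arbitrary, and none of them is known. For $qn\ge1$ and a cluster with at most $n/2$ vertices, we only require that each set $U$ containing at most half of the cluster be joined to the rest of it by $\sqrt{qn|U|}\,\mathrm{polylog}(n)$ expected edges in excess of the background. Earlier guarantees for clusters of arbitrary shape require a boundary linear in $|U|$. We show that the square root is optimal up to logarithmic factors, even with unlimited computation. The result covers lattices of dimension at least two and hierarchical clusters, also when most edges are noise. A variant of the algorithm allows unequal probabilities between clusters.
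\end{abstract}

\section{Introduction}
In cluster extraction we are given a graph and a seed vertex, and we want the one cluster that contains the seed. Any guarantee for this task needs two hypotheses. One limits the edges which leave the cluster. The other says that the cluster holds together, since otherwise a union of two clusters would be an equally good answer. The second hypothesis is usually that the cluster is an expander, or that its Laplacian has a spectral gap \cite{ZLM13,LM20}. This excludes many natural clusters, such as those with a low dimensional geometry and those assembled from loosely connected subcommunities.

Lai and Shen \cite{LS22} set out to remove the eigenvalue assumption from the compressed sensing method of \cite{LM20}. However, the condition number bound on which their analysis rests \cite[Lemma 3.2 and Remark 3.4]{LS22} is computed for edges placed at random inside each cluster according to the degrees, and such a cluster is again an expander. Their work therefore leaves a basic question: \emph{how weakly connected can a cluster be, and still be extracted exactly?}

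We study this question when the edges between clusters are random with density $q$. The guarantees for block models and their monotone variants \cite{McS01,FK01,CSX14} ask every pair inside a cluster $C$ to have probability exceeding $q$ by at least about $\sqrt{qn}/|C|$. For arbitrary graphs inside the clusters, Makarychev, Makarychev and Vijayaraghavan \cite{MMV12} obtain approximate recovery from edge expansion of order $qn$, and Bhaskara et al.\ \cite{BJK24} obtain exact recovery from an eigenvalue gap of order at least $qn+\sqrt n$. In each case a subset $U$ of the cluster must have a boundary proportional to $|U|$. The results known to us which go below this rate use additional structure, such as a latent metric \cite{PSTW17,MWZ23,HJM26}, a known measurement graph \cite{CKST16}, or a finer block model \cite{DKGT23}.

The main contribution of this paper is to show that a boundary proportional to $\sqrt{|U|}$ is enough, whatever the shape of the cluster. Suppose the edges appear independently with probabilities $p_{uv}\ge q$, with equality when exactly one of $u,v$ lies in $C$. Suppose also that $|C|\le n/2$ and that, for an absolute constant $c_0$,
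\begin{equation}\label{eq:main}
\sum_{u\in U,\;v\in C\setminus U}(p_{uv}-q)\;\ge\;c_0\big(\sqrt{qn}\,\log^{7/2}n+\log^5n\big)\sqrt{|U|}
\qquad\text{for all }U\subset C,\ |U|\le|C|/2 .
\end{equation}
Then $C$ can be found exactly, in polynomial time, from the graph and any one of its vertices (Theorem \ref{thm:seed}). Nothing is assumed about eigenvalues, regularity of the degrees or the number of clusters. In particular, one can recover a connected component of an arbitrary unknown graph after an Erd\H{o}s--R\'enyi graph has been added to it, as long as the component satisfies a two dimensional isoperimetric inequality with a large enough constant. Theorem \ref{thm:global} allows arbitrary probabilities at most $q$ between clusters. Theorem \ref{thm:lower} shows that the rate $\sqrt{qn|U|}$ cannot be improved, and that some logarithmic factor is needed.

The comparison of a boundary with the square root of a volume is the one made by Imry and Ma \cite{IM75} for random field models. Our algorithm builds on expander decomposition \cite{KVV04} and its iteration on contracted graphs \cite{GRST21}. Decomposing a graph through repeatedly refreshed noisy copies was done for differential privacy by Aamand et al.\ \cite{Aam25}, whose pieces have linear expansion. The two main new steps are a weighting under which the noise does not grow when sets of unequal sizes are contracted (Lemma \ref{lem:matrix}), and an $\ell_1$ minimization which halves the misplaced weight in every round (Lemma \ref{lem:round}).

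The paper is organized as follows. Section \ref{sec:prelim} gives the notation and the model. Section \ref{sec:alg} describes the algorithms and proves their correctness. Section \ref{sec:time} treats the running time. Section \ref{sec:ex} contains the lower bound and several examples.

\section{Preliminaries and Models}\label{sec:prelim}
\subsection{Notations and Definitions}
The vertex set is $V=[n]$, where $n$ is always larger than a suitable absolute constant. Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the spectral norm.

Let $M$ be a symmetric matrix with zero diagonal. Its entrywise positive and negative parts are $M_+$ and $M_-$, so that $M=M_+-M_-$. For a set $F$ of unordered pairs, $M(F)$ is the sum of the entries indexed by $F$. For disjoint sets $U,W$ we put $M(U,W)=\sum_{u\in U,v\in W}M_{uv}$. If $Q$ is a family of disjoint sets, the \emph{contraction} $M[Q]$ is the matrix indexed by $Q$ with zero diagonal and off-diagonal entries $M(P,P')$.

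\begin{definition}
The \emph{Laplacian} of $M$, whose entries may have either sign, is
$L(M)=\sum_{i<j}M_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top$.
\end{definition}

Note that $\mathbf 1_U^\top L(M)\mathbf 1_U=M(U,U^c)=\mathbf 1_{U^c}^\top L(M)\mathbf 1_{U^c}$. We quote four standard results.

\begin{lemma}\label{lem:tools}\leavevmode
\begin{itemize}
\item[(i)] \emph{(Chernoff bounds.)} If $Y$ is a sum of independent variables in $[0,1]$ and $\EE Y=\mu$, then $\PP(Y\le\mu/2)\le e^{-\mu/8}$, $\PP(Y\le\mu/2-t)\le e^{-t}$ and $\PP(Y\ge2\mu+t)\le e^{-t}$ for $t\ge0$.
\item[(ii)] \emph{(Matrix Bernstein inequality \cite{Tro12}.)} Let $Y_e$ be independent symmetric $m\times m$ matrices with $\EE Y_e=0$, $\|Y_e\|\le b$ and $\|\sum_e\EE Y_e^2\|\le\sigma^2$. Then $\PP(\|\sum_eY_e\|\ge t)\le2m\exp\big(-t^2/(2\sigma^2+2bt/3)\big)$.
\item[(iii)] \emph{(Cut counting \cite{KS96}.)} A nonnegatively weighted graph with at most $n$ vertices and minimum cut $c>0$ has at most $n^{2j}$ cuts of weight at most $jc$, for every integer $j\ge1$.
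\item[(iv)] \emph{(Sparsest cut \cite{LR99}.)} Given nonnegative edge weights $X$ and positive vertex weights $w$ on at most $n$ vertices, one can find in polynomial time a cut which minimizes $X(U,U^c)/\min\{w(U),w(U^c)\}$ up to a factor $\alpha$, where $1\le\alpha=O(\log n)$.
\end{itemize}
\end{lemma}

\subsection{Graph Model Assumptions}
The graph $G$ contains each pair $uv$ independently with probability $p_{uv}\in[0,1]$. The value $p_{uv}=1$ is allowed, so $G$ may contain any prescribed graph inside the clusters.

\begin{assumption}
There are a number $q\in[0,1]$ and a partition of $V$ into clusters $C_1,\dots,C_k$ such that
\begin{itemize}
\item[(I)] $p_{uv}\ge q$ for pairs in the same cluster, and $p_{uv}\le q$ for pairs in different clusters.
\end{itemize}
In Sections \ref{sec:known} and \ref{sec:seed} we also assume that
\begin{itemize}
\item[(II)] $p_{uv}=q$ for pairs in different clusters.
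\end{itemize}
\end{assumption}

We call $h_{uv}=\max\{p_{uv}-q,0\}$ the \emph{excess} of a pair. It vanishes between clusters. A set of vertices is \emph{pure} if it lies in one cluster.

\begin{definition}
A cluster $C$ is \emph{$K$-isoperimetric} if $h(U,C\setminus U)\ge K\sqrt{|U|}$ for every $U\subset C$ with $|U|\le|C|/2$.
\end{definition}

Table \ref{tab} lists the parameters. The absolute constant $c_1\ge100$ is chosen large enough for Lemmas \ref{lem:scalar} and \ref{lem:matrix}. Since $\Lambda=O(\sqrt{qn}\log^{7/2}n+\log^5n)$, we can then choose $c_0$ so that
\begin{equation}\label{eq:K0}
K_0\ge320\Lambda\qquad\text{and}\qquad K_0\ge6000\,c_1\eta .
\end{equation}

\begin{table}[h]
\centering
\caption{Table of Parameters}\label{tab}
\begin{tabular}{ll}
\hline
$\ell=\lceil\log_2n\rceil+3$ & Number of iterations of each loop\\
$R=\ell(\ell+1)+1$ & Number of edge samples\\
$\eta=c_1(\sqrt{qnR\ell}+R\ell)$ & Noise level of one sample\\
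$\Lambda=60\alpha\ell\eta$ & Loss in one merging step\\
$K_0=c_0(\sqrt{qn}\log^{7/2}n+\log^5n)$ & Required isoperimetric constant\\
\hline
\end{tabular}
\end{table}

\begin{remark}
The probabilities are fixed before $G$ is drawn. We do not allow an adversary who changes the graph after seeing it, as \cite{FK01,MMV12,BJK24} do. Also, the models of \cite{MMV12,BJK24} with arbitrary interiors do not require $p_{uv}\ge q$ inside the clusters. So these models and ours do not contain one another.
\end{remark}

\section{Main Algorithms}\label{sec:alg}
As in \cite{LS22}, the indicator vectors of the clusters lie in the kernel of a Laplacian, here $L(h)$. Under (II) we observe this matrix with an error of norm about $\sqrt{qn}$, so perturbation theory gives nothing when its spectral gap is smaller than that.

Our starting point is the effect of contraction. Suppose we have already found pure sets of size $s$, and we contract each of them to a point. The noise at such a point is now about $\sqrt{qns}$, while its excess degree is at least $K\sqrt s$. The ratio does not depend on $s$. We can therefore hope to merge the sets into larger ones and repeat. For this to work, the noise must be independent of the sets, the sets must be allowed to have very different sizes, and they must stay exactly pure. We deal with these requirements in turn.

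\subsection{Edge Sampling}
We split the edges into samples, a device also used in \cite{McS01,AS15}. Give each edge of $G$ an independent uniform color in $[2R]$, and let $G_r$ be the set of edges of color $r$. Only $G_1,\dots,G_R$ are used. A pair is \emph{unused at time $r$} if it is not in $G_1\cup\dots\cup G_{r-1}$. Let $h^{(r)}$ agree with $h$ on these pairs and vanish on the others. Then $h^{(r)}$ is entrywise nonincreasing in $r$.

\begin{lemma}\label{lem:karger}
With probability at least $1-n^{-9}$, every $K_0$-isoperimetric cluster $C$ satisfies $h^{(r)}(U,C\setminus U)\ge h(U,C\setminus U)/4$ for all $U\subset C$ and all $r\le R$.
\end{lemma}
\begin{proof}
This is Karger's sampling argument \cite{Kar99}. We may take $r=R$ and $|C|\ge2$. The pairs are unused independently, each with probability at least $1/2$. By Lemma \ref{lem:tools}(i), a cut of $h$-weight $x$ violates the claim with probability at most $e^{-x/16}$. The minimum cut $c$ of $h$ on $C$ is at least $K_0\ge300\log n$. Grouping the cuts by weight in $[jc,(j+1)c)$ and using Lemma \ref{lem:tools}(iii), the failure probability for $C$ is at most $\sum_{j\ge1}n^{2j+2}e^{-jc/16}\le n^{-10}$. There are at most $n$ clusters.
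\end{proof}

Fix $r\le R$ and condition on $G_1,\dots,G_{r-1}$. For the unused pairs, the indicators $I_{uv}$ of the events $uv\in G_r$ are independent, with means $f_r(p_{uv})$, where
\[
f_r(x)=\frac{x}{2R-(r-1)x},\qquad f_r(x)\le\frac xR,\qquad\frac1{2R}\le f_r'(x)\le\frac2R\qquad(0\le x\le1).
\]
The \emph{$r$-th sample} is the matrix $B=B^{(r)}$ with
\[
B_{uv}=2R\big(I_{uv}-f_r(q)\big)
\]
on unused pairs and $B_{uv}=0$ elsewhere.

For the analysis we write $B=S+Z$, where both terms vanish on used pairs. If $p_{uv}\le q$, put
\[
S_{uv}=2R\big(f_r(p_{uv})-f_r(q)\big),\qquad Z_{uv}=2R\big(I_{uv}-f_r(p_{uv})\big).
\]
If $p_{uv}>q$, let $J_{uv}$ be the product of $I_{uv}$ and an independent Bernoulli variable of mean $f_r(q)/f_r(p_{uv})$, and put
\[
S_{uv}=2R(I_{uv}-J_{uv}),\qquad Z_{uv}=2R\big(J_{uv}-f_r(q)\big).
\]
This decomposition has the following properties.
\begin{itemize}
\item[(P1)] The $Z_{uv}$ are independent, with mean zero, $|Z_{uv}|\le2R$ and variance at most $4Rq$.
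\item[(P2)] $S_{uv}\ge0$ if $p_{uv}\ge q$, and $S_{uv}\le0$ if $p_{uv}\le q$.
\item[(P3)] For a fixed set $F$ of pairs, $S_+(F)/(2R)$ is a sum of independent Bernoulli variables, and $h^{(r)}(F)\le\EE S_+(F)\le4h^{(r)}(F)$.
\end{itemize}
In the next two lemmas the probabilities are conditional on $G_1,\dots,G_{r-1}$, and the given sets may depend on these graphs in any way.

\begin{lemma}\label{lem:scalar}
Let $U,W$ be disjoint nonempty sets and $m=\min\{|U|,|W|\}$. With probability at least $1-n^{-20}$,
\begin{itemize}
\item[(i)] $|Z(U,W)|\le\eta\sqrt m$;
\item[(ii)] $B(U,W)\le8h^{(r)}(U,W)+2\eta\sqrt m$;
\item[(iii)] $B(U,W)\ge\frac12h^{(r)}(U,W)-2\eta\sqrt m$, provided that $p_{uv}\ge q$ on $U\times W$.
\end{itemize}
\end{lemma}
\begin{proof}
The variance of $Z(U,W)$ is at most $4Rqnm$, so (i) is the scalar case of Lemma \ref{lem:tools}(ii). By (P3) and Lemma \ref{lem:tools}(i) with $t=21\log n$, we have $\frac12h^{(r)}(U,W)-\eta\le S_+(U,W)\le8h^{(r)}(U,W)+\eta$. Together with (i) and (P2), this gives (ii) and (iii).
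\end{proof}

We say that $U$ and $W$ are \emph{linked} in the sample $B$ if $B(U,W)>\eta\sqrt m$. On the event of Lemma \ref{lem:scalar},
\begin{itemize}
\item[(L1)] pure sets from different clusters are not linked;
\item[(L2)] pure sets from the same cluster are linked if $h^{(r)}(U,W)\ge8\eta\sqrt m$.
\end{itemize}

Next let $\cA$ be a nonempty family of disjoint nonempty subsets of $V$, which we call \emph{blocks}. Define
\begin{equation}\label{eq:weights}
\Phi=\Phi(\cA)=\sum_{P\in\cA}\sqrt{|P|},\qquad w_P=\sqrt{|P|}+\frac{\Phi\,|P|}{n}.
\end{equation}
Then $w_P\ge1$, $|\cA|\le\Phi$ and $w(\cA)\le2\Phi\le2n$. A \emph{group} is a subfamily $Q\subset\cA$. For a matrix $X$ indexed by $Q$ we write
\[
\|X\|_Q=\big\|D^{-1/2}L(X)D^{-1/2}\big\|,\qquad D=\operatorname{diag}(w_P:P\in Q).
\]

\begin{lemma}\label{lem:matrix}
Let $\cQ$ be a partition of $\cA$ into groups. With probability at least $1-n^{-20}$ the following hold.
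\begin{itemize}
\item[(i)] $\|Z[Q]\|_Q\le\eta$ for every $Q\in\cQ$.
\item[(ii)] For every refinement $\cQ'$ of $\cQ$, the set $F$ of vertex pairs whose blocks lie in the same group of $\cQ$ and in different groups of $\cQ'$ satisfies $h^{(r)}(F)\le2S_+(F)+\eta\Phi$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) For distinct $P,P'\in Q$ let $\mathbf a_{PP'}=D^{-1/2}(\mathbf e_P-\mathbf e_{P'})$. The matrix $D^{-1/2}L(Z[Q])D^{-1/2}$ is the sum of the independent matrices $Z_{uv}\mathbf a_{PP'}\mathbf a_{PP'}^\top$, over unordered pairs of blocks $P,P'$ and over $u\in P$, $v\in P'$. Since $\|\mathbf a_{PP'}\|^2=1/w_P+1/w_{P'}\le2$, each term has norm at most $4R$. Also
\[
\mathbf a_{PP'}\mathbf a_{PP'}^\top\preceq\frac{2}{w_P}\mathbf e_P\mathbf e_P^\top+\frac2{w_{P'}}\mathbf e_{P'}\mathbf e_{P'}^\top .
\]
So the sum of the expected squares of the terms is dominated by the diagonal matrix with entries
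\[
8Rq\,\frac{|P|}{w_P}\sum_{P'\in Q}|P'|\Big(\frac1{w_P}+\frac1{w_{P'}}\Big)
\le8Rq\Big(n\,\frac{|P|}{w_P^2}+\frac{|P|}{w_P}\sum_{P'\in\cA}\frac{|P'|}{w_{P'}}\Big).
\]
By \eqref{eq:weights} we have $|P|/w_P^2\le1$, $|P|/w_P\le n/\Phi$ and $\sum_{P'}|P'|/w_{P'}\le\Phi$. Hence each entry is at most $16Rqn$. Lemma \ref{lem:tools}(ii) and a union bound over at most $n$ groups give (i).

(ii) There are at most $n^{|\cA|}$ refinements. Apply (P3) and Lemma \ref{lem:tools}(i) to each of them, with $t=(|\cA|+21)\log n$. Outside an event of probability $n^{-21}$, all of them satisfy $h^{(r)}(F)\le2S_+(F)+4Rt$. Finally, $4Rt\le88R\ell|\cA|\le\eta\Phi$.
\end{proof}

\begin{remark}
The second term of $w_P$ at most doubles the total weight. It controls the noise between a large block and many small ones, much as degree regularization does in spectral clustering \cite{QR13}.
\end{remark}

\subsection{Block Merging}
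We now merge pure blocks into larger pure sets which contain most of the remaining excess. A sample has entries of both signs, so we first replace it by a nearby matrix whose negative part has small $\ell_1$ norm, in the manner of the Dantzig selector \cite{CT07}. We then decompose the positive part into expanders. This gives Algorithm \ref{alg:merge}.

\begin{algorithm}[h]
\caption{\textbf{Block Merging}}\label{alg:merge}
\textbf{Require:} A family $\cA$ of blocks and $\ell$ consecutive samples.
\begin{enumerate}
\item Compute the weights \eqref{eq:weights}, and let $\cQ$ consist of the single group $\cA$.
\item For each sample $B$ in turn, and for each group $Q$ present at the start of that round:
\begin{enumerate}
\item Find a feasible point $X$, with objective value within $\eta$ of the optimum, of
\begin{equation}\label{eq:program}
\min\ \sum_{\{P,P'\}\subset Q}(X_-)_{PP'}\qquad\text{s.t.}\qquad\big\|X-B[Q]\big\|_Q\le\eta ,
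\end{equation}
where $X$ ranges over symmetric matrices with zero diagonal indexed by $Q$.
\item Apply Lemma \ref{lem:tools}(iv) to $Q$ with the weights $X_+$ and $w$. If the cut found has ratio at most $12\alpha\eta$, split the group along it and repeat this step on both sides, with the same $X$.
\end{enumerate}
\end{enumerate}
\textbf{Ensure:} The sets $\bigcup_{P\in Q}P$ for $Q\in\cQ$.
\end{algorithm}

Suppose the blocks are pure. For a group $Q$, let $Q_i$ consist of its blocks contained in $C_i$. The \emph{misplaced weight} of $Q$ is $\mu(Q)=w(Q)-\max_iw(Q_i)$. It is either $0$ or at least $1$, and
\begin{equation}\label{eq:mu}
\mu(Q)\le\sum_i\min\{w(Q_i),w(Q\setminus Q_i)\}\le2\mu(Q).
\end{equation}
Indeed, a heaviest $Q_i$ contributes at most $\mu(Q)$ to the sum, and every other $Q_i$ contributes $w(Q_i)$.

\begin{lemma}\label{lem:round}
Suppose the blocks are pure and $\|Z[Q]\|_Q\le\eta$. Let $\cQ'$ be the partition of $Q$ produced in one round. Then
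\begin{itemize}
\item[(i)] $\sum_{Q'\in\cQ'}\mu(Q')\le\mu(Q)/2$;
\item[(ii)] $S_+(F)\le x+2\eta\,w(Q)$, where $F$ is the set of vertex pairs separated by $\cQ'$, and $x$ is the $X_+$-weight of the pairs of blocks separated by $\cQ'$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $E$ be the set of pairs of blocks of $Q$ which lie in different clusters. By (P2), the matrix $S[Q]$ is nonpositive on $E$ and nonnegative elsewhere. It is feasible for \eqref{eq:program}, and its objective value is $\nu=-S[Q](E)$. Hence $X_-(E)\le\nu+\eta$. The matrix $\Delta=X-S[Q]$ satisfies $\|\Delta\|_Q\le2\eta$. Testing $L(\Delta)$ on $\mathbf 1_Y$ and on $\mathbf 1_{Q\setminus Y}$ gives
\begin{equation}\label{eq:delta}
|\Delta(Y,Q\setminus Y)|\le2\eta\min\{w(Y),w(Q\setminus Y)\}\qquad\text{for all }Y\subset Q.
\end{equation}

(i) We may assume $\mu(Q)\ge1$. Since $\Delta(E)=\frac12\sum_i\Delta(Q_i,Q\setminus Q_i)$, inequalities \eqref{eq:mu} and \eqref{eq:delta} give $|\Delta(E)|\le2\eta\mu(Q)$. Therefore
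\[
X_+(E)=X(E)+X_-(E)\le\big(-\nu+2\eta\mu(Q)\big)+(\nu+\eta)\le3\eta\mu(Q).
\]
By the stopping rule in step 2(b), every cut of a group $Q'\in\cQ'$ has ratio at least $12\eta$. By \eqref{eq:mu}, the pairs of $E$ inside $Q'$ thus have $X_+$-weight
\[
\frac12\sum_iX_+(Q_i',Q'\setminus Q_i')\ge6\eta\mu(Q').
\]
Summing over $Q'$ proves (i).

(ii) By \eqref{eq:delta}, the sum of $\Delta$ over the pairs separated by any partition of $Q$ is at most $\eta w(Q)$ in absolute value. Let $E'$ be the set of pairs of blocks which lie in the same cluster and are separated by $\cQ'$. The partition $\{Q_i\}$ separates exactly $E$, and its common refinement with $\cQ'$ separates exactly $E\cup E'$. Hence $|\Delta(E')|\le2\eta w(Q)$. By (P2),
\[
S_+(F)=S[Q](E')\le X(E')+2\eta w(Q)\le x+2\eta w(Q).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:merge}
Assume (I). Let $\cA$ be a family of pure blocks determined by $G_1,\dots,G_{r-1}$, and run Algorithm \ref{alg:merge} with the samples $r,\dots,r+\ell-1$. With conditional probability at least $1-n^{-19}$, all output sets are pure, and the set $F$ of vertex pairs lying in two different output sets satisfies
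\[
h^{(r+\ell)}(F)\le\Lambda\,\Phi(\cA).
\]
\end{theorem}
\begin{proof}
The groups at the start of a round are determined by the earlier samples. So we may assume that the conclusions of Lemma \ref{lem:matrix} hold in all $\ell$ rounds. By Lemma \ref{lem:round}(i), the total misplaced weight at the end is at most $2n\cdot2^{-\ell}<1$. It is therefore zero, and the output sets are pure.

Each split cuts $X_+$-weight at most $12\alpha\eta$ times the weight of its lighter side. Over the whole run, a block is on the lighter side at most $\log_2(2n)\le\ell$ times. Hence the quantities $x$ of Lemma \ref{lem:round}, summed over all groups and rounds, total at most $24\alpha\ell\eta\Phi$. Every pair of $F$ is separated in exactly one round $t$, and $h^{(r+\ell)}\le h^{(t)}$. Lemmas \ref{lem:matrix}(ii) and \ref{lem:round}(ii) now give
\[
h^{(r+\ell)}(F)\le2\big(24\alpha\ell\eta\Phi+4\ell\eta\Phi\big)+\ell\eta\Phi\le\Lambda\Phi.\qedhere
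\]
\end{proof}

\subsection{Multiscale Cluster Extraction}\label{sec:known}
The bound of Theorem \ref{thm:merge} is useful when the blocks have excess degree much larger than $\Lambda\sqrt{|P|}$. This fails for a block which already covers almost all of its cluster, and it may fail in clusters that are not isoperimetric. Algorithm \ref{alg:known} therefore retires the blocks of small degree after each merging step.

\begin{algorithm}[h]
\caption{\textbf{Multiscale Cluster Extraction}}\label{alg:known}
\textbf{Require:} The colored graph $G$ and the number $q$.
\begin{enumerate}
\item Let $\cA$ be the family of all singletons, and let $\cT=\emptyset$.
\item Repeat the following phase $\ell$ times, or until $\cA$ is empty.
\begin{enumerate}
\item Replace $\cA$ by the output of Algorithm \ref{alg:merge} on the next $\ell$ samples. Let $V'$ be the union of the sets in $\cA$, and let $B$ be the next sample.
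\item \emph{Retire}, that is, remove from $\cA$, every $P$ with $B(P,V'\setminus P)\le34\Lambda\sqrt{|P|}$.
\item Compare each set $P$ just retired with the members of $\cT$ as they were at the start of the phase. If $P$ is linked in $B$ to some of them, add its vertices to one of those. Otherwise insert $P$ into $\cT$ as a new member.
\end{enumerate}
\end{enumerate}
\textbf{Ensure:} The family $\cT$.
\end{algorithm}

\begin{theorem}\label{thm:known}
Assume (I) and (II). With probability at least $1-n^{-8}$, Algorithm \ref{alg:known} returns a partition of $V$ into pure sets, and every $K_0$-isoperimetric cluster is one of these sets.
\end{theorem}
\begin{proof}
The sets tested with a sample are determined by the earlier samples. By a union bound we may assume the conclusions of Lemma \ref{lem:karger}, of Theorem \ref{thm:merge} in every phase, and of Lemma \ref{lem:scalar} for every test. By induction and (L1), all members of $\cA$ and $\cT$ are pure.

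We first show that all vertices are eventually retired. Consider one phase, let $r$ be the index of its last sample, and let $\Phi$ and $\Phi'$ be the values of $\Phi(\cA)$ before and after it. By Lemma \ref{lem:scalar}(ii), a set $P$ which is not retired satisfies
\[
32\Lambda\sqrt{|P|}\le(34\Lambda-2\eta)\sqrt{|P|}\le8h^{(r)}(P,V'\setminus P).
\]
Summing over $P$ and using Theorem \ref{thm:merge}, we get $32\Lambda\Phi'\le16\Lambda\Phi$. So $\Phi$ is at least halved in each phase. It starts at $n$, and hence $\cA$ is empty after at most $\ell$ phases.

Now let $C$ be $K_0$-isoperimetric. We claim that after every phase, each member of $\cT$ inside $C$ has more than $|C|/2$ vertices. In particular there is at most one such member. It suffices to show that a set $P\subset C$ with $|P|\le|C|/2$ never becomes a new member. Suppose such a set is retired. By (II) all probabilities are at least $q$, so Lemma \ref{lem:scalar}(iii) gives $h^{(r)}(P,V'\setminus P)\le72\Lambda\sqrt{|P|}$. Lemma \ref{lem:karger} and \eqref{eq:K0} give $h^{(r)}(P,C\setminus P)\ge80\Lambda\sqrt{|P|}$. Therefore
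\[
h^{(r)}(P,C\setminus V')\ge8\Lambda\sqrt{|P|}\ge8\eta\sqrt{|P|}.
\]
Thus $C\setminus V'$ is nonempty. It consists of the vertices of $C$ retired in earlier phases, so by induction it is a single member of $\cT$. By (L2), $P$ is linked to it. This proves the claim.

At the end, $C$ is covered by pure members of $\cT$, and at most one member lies inside $C$. That member equals $C$.
\end{proof}

\subsection{Extraction from One Seed}\label{sec:seed}
Algorithm \ref{alg:known} needs a precise value of $q$, which cannot be read off from the degrees because $h$ is arbitrary. We remove this requirement by trying all values on a grid. The last sample, which Algorithm \ref{alg:known} does not use, then selects among the results. Let $B_x$ and $\eta_x$ denote $B^{(R)}$ and $\eta$ computed with $x$ in place of $q$.

\begin{algorithm}[h]
\caption{\textbf{Seeded Cluster Extraction}}\label{alg:seed}
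\textbf{Require:} The graph $G$ and a seed vertex $v_0$.
\begin{enumerate}
\item Color the edges once. Run Algorithm \ref{alg:known} with each value $x\in\{jn^{-4}:0\le j\le n^4\}$ in place of $q$. Let $\cL$ be the list of all output sets which contain $v_0$ and have at most $n/2$ vertices.
\item Let $\hat q$ be the largest grid value $x$ such that $B_x(A,V\setminus A)\ge-2\eta_x\sqrt{|A|}$ for all $A\in\cL$.
\item With linking defined by $B_{\hat q}$ and $\eta_{\hat q}$, find $A\in\cL$ such that for every $A'\in\cL$:
\begin{enumerate}
\item if $A\setminus A'$ is nonempty, it is linked to $A\cap A'$;
\item if $A'\setminus A$ is nonempty, it is not linked to $A\cap A'$.
\end{enumerate}
\end{enumerate}
\textbf{Ensure:} $C^{\#}=A$.
\end{algorithm}

\begin{theorem}\label{thm:seed}
Let $C\subset V$ with $|C|\le n/2$. Suppose that $p_{uv}\ge q$ for all pairs, that $p_{uv}=q$ for $u\in C$ and $v\notin C$, and that $C$ is $K_0$-isoperimetric, i.e.\ \eqref{eq:main} holds. Then for every seed $v_0\in C$, Algorithm \ref{alg:seed} returns $C^\#=C$ with probability at least $1-n^{-2}$.
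\end{theorem}
\begin{proof}
The partition $\{C,V\setminus C\}$ satisfies (I) and (II). Let $q'$ be the largest grid value not exceeding $q$. Lowering every probability by $q-q'$ leaves $h$ unchanged, and changes the law of $G$ by at most $n^{-2}/2$ in total variation. Theorem \ref{thm:known} for the lowered model shows that $C\in\cL$, except with probability $n^{-2}/2+n^{-8}$.

The list $\cL$ has at most $n^4+1$ members and is determined by $G_1,\dots,G_{R-1}$. So we may also assume the conclusions of Lemma \ref{lem:scalar}, with the true $q$ and $r=R$, for the $O(n^8)$ pairs of sets in steps 2 and 3. We assume the conclusion of Lemma \ref{lem:karger} as well. Finally, let $N$ be the number of pairs between $C$ and $V\setminus C$ which are unused at time $R$. By Lemma \ref{lem:tools}(i), $N\ge|C|n/8$ except with probability $e^{-n/32}$. The failure probabilities add up to at most $n^{-2}$.

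We first bound $\hat q$. Since $S\ge0$, every $A\in\cL$ satisfies $B_q(A,V\setminus A)\ge-\eta\sqrt{|A|}$. Rounding $q$ up to the grid lowers the left side by at most $1$. Hence $\hat q\ge q$. Put $\hat\eta=\eta_{\hat q}\ge\eta$ and $\delta=2R(f_R(\hat q)-f_R(q))\ge\hat q-q$. Then $B_{\hat q}=B_q-\delta$ on unused pairs. Since $S$ vanishes between $C$ and its complement, the condition of step 2 for $A=C$ gives
\[
-2\hat\eta\sqrt{|C|}\le\eta\sqrt{|C|}-\delta N,\qquad\text{so}\qquad\delta\le\frac{24\hat\eta}{n\sqrt{|C|}}.
\]
In particular $(\hat q-q)n\le24\hat\eta$, and therefore
\[
\hat\eta\le\eta+c_1\sqrt{24\hat\eta R\ell}\le\eta+\hat\eta/2+12c_1^2R\ell .
\]
As $c_1R\ell\le\eta$, this yields $\hat\eta\le26c_1\eta$.

Now consider two sets $U,W$ tested in step 3, and let $m=\min\{|U|,|W|\}$. If $U\subset C$ and $W\subset V\setminus C$, then $B_{\hat q}(U,W)\le B_q(U,W)\le\hat\eta\sqrt m$, so they are not linked. If $U$ and $W$ partition $C$, then
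\[
B_{\hat q}(U,W)\ge\frac{K_0}{8}\sqrt m-2\eta\sqrt m-\delta m|C|\ge\Big(\frac{K_0}8-26\hat\eta\Big)\sqrt m>\hat\eta\sqrt m
\]
by \eqref{eq:K0}, so they are linked. All members of $\cL$ contain $v_0$, so their intersections are nonempty. It follows that $A=C$ passes step 3. Any other $A$ fails for $A'=C$: condition (a) fails if $A\not\subset C$, and condition (b) fails if $A$ is a proper subset of $C$.
\end{proof}

\subsection{From One Cluster to All Clusters}
When all clusters are isoperimetric and a separating value $q$ is known, assumption (II) can be dropped. The probabilities between clusters may then vary arbitrarily in $[0,q]$. Degrees no longer tell us which blocks to retire, since missing edges can cancel the excess. Algorithm \ref{alg:global} sets blocks aside by size instead.

\begin{algorithm}[h]
\caption{\textbf{Multiscale Clustering}}\label{alg:global}
\textbf{Require:} The colored graph $G$ and the number $q$.
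\begin{enumerate}
\item Let $\cP$ be the partition of $V$ into singletons.
\item Repeat the following phase $\ell$ times.
\begin{enumerate}
\item List the parts of $\cP$ by decreasing size. For $0\le j<|\cP|$, let $\cA_j$ consist of all but the first $j$ parts. Run Algorithm \ref{alg:merge} on every $\cA_j$, using the same $\ell$ new samples for all $j$.
\item Find all pairs of parts of $\cP$ which are linked in the next sample.
\item Replace $\cP$ by the finest partition in which each set output in (a), and the union of each pair found in (b), lies in a single part.
\end{enumerate}
\end{enumerate}
\textbf{Ensure:} The partition $\cP$.
\end{algorithm}

\begin{theorem}\label{thm:global}
Assume (I) only. Let $\kappa$ be one plus the number of clusters which are smaller than the largest cluster, so that $\kappa\le k$, and $\kappa=1$ for any number of clusters of equal size. If every cluster is $\kappa K_0$-isoperimetric, then Algorithm \ref{alg:global} returns $\{C_1,\dots,C_k\}$ with probability at least $1-n^{-8}$.
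\end{theorem}
\begin{proof}
As before, we may assume the conclusions of Lemmas \ref{lem:karger} and \ref{lem:scalar} and of Theorem \ref{thm:merge} wherever they are applied. Then all parts remain pure. Call a part \emph{small} if it contains at most half of its cluster, and \emph{large} otherwise. Each cluster has at most one large part. Let $\Psi$ be the sum of $\sqrt{|P|}$ over the small parts. If $\Psi=0$, the parts are the clusters, and this persists in later phases.

Suppose $\Psi>0$ at the start of a phase, and let $r$ be the index of its last sample. Let $j$ be the number of parts listed before the first small one. Then $\cA_j$ contains all small parts. A large part in $\cA_j$ is no bigger than the first small part, so its cluster is smaller than the largest cluster. Hence there are at most $\kappa-1$ of them, and $\Phi(\cA_j)\le\kappa\Psi$.

Consider the vertex pairs of positive excess which are still separated after the phase. Those with both ends in parts of $\cA_j$ have $h^{(r)}$-weight at most $\kappa\Lambda\Psi$, by Theorem \ref{thm:merge}. Each of the others joins an old small part $P$ to the old large part of the same cluster, and these two parts were not linked. By (L2), such pairs have total weight at most $8\eta\Psi\le\Lambda\Psi$. Summing the isoperimetric inequality over the new small parts and using Lemma \ref{lem:karger}, we find that the new value $\Psi'$ satisfies
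\[
\frac{\kappa K_0}{4}\,\Psi'\le2(\kappa+1)\Lambda\Psi\le4\kappa\Lambda\Psi .
\]
By \eqref{eq:K0}, $\Psi'\le\Psi/2$. Initially $\Psi\le n$, so after $\ell$ phases $\Psi<1$, which means $\Psi=0$.
\end{proof}

\section{Computational Complexity}\label{sec:time}
\begin{theorem}
Algorithms \ref{alg:merge}--\ref{alg:global} run in time polynomial in $n$.
\end{theorem}
\begin{proof}
Problem \eqref{eq:program} is a semidefinite program. Since $1\le w_P\le2n$, its feasible set contains all matrices whose entries are within $\eta/(2n)$ of those of $B[Q]$, and every feasible matrix has entries within $2n\eta$ of those of $B[Q]$. So the ellipsoid method finds a feasible point with additive error $\eta$ in polynomial time \cite{GLS88}. Rounding the weights and thresholds up to rational numbers affects only the constants.

One round of Algorithm \ref{alg:merge} solves at most $n$ such programs and uses Lemma \ref{lem:tools}(iv) at most $2n$ times. Algorithm \ref{alg:known} calls Algorithm \ref{alg:merge} at most $\ell$ times, and Algorithm \ref{alg:global} calls it at most $n\ell$ times. Algorithm \ref{alg:seed} makes $n^4+1$ calls to Algorithm \ref{alg:known}, followed by polynomially many edge counts.
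\end{proof}

\begin{remark}
The algorithms read the whole graph and are far slower than the least squares method of \cite{LS22}. We have not tried to optimize the polynomial, and we report no numerical experiments.
\end{remark}

\section{Optimality and Examples}\label{sec:ex}
\subsection{A Lower Bound}
The next theorem shows that an excess of order $\sqrt{qns}$ across a set of size $s$ cannot be reliably detected by any method.

\begin{theorem}\label{thm:lower}
Let $0<q\le1/2$. Let $s,m$ be positive integers such that $sm\le n/8$, and either $s=1$ or $s\ge\sqrt{qn\log n}$. Put $K=\frac1{36}\sqrt{qn\log(m+1)}$. There are $2^m$ models, with the same $q$ and the same seed, which satisfy the hypotheses of Theorem \ref{thm:seed} with $K$ in place of $K_0$, and for which the following hold.
\begin{itemize}
\item[(i)] Every estimator returns $C$ with probability at most $e^{-\sqrt m/6}$ in at least one of the models.
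\item[(ii)] If $m=1$, then $h(U,C\setminus U)\ge s|U|/10$ for all $U\subset C$ with $|U|\le|C|/2$ and $|U|\notin(s/2,2s)$.
\end{itemize}
\end{theorem}
\begin{proof}
Take a set $W_0$ of size $d=\lfloor n/4\rfloor$ containing the seed, and sets $W_1,\dots,W_m$ of size $s$, all disjoint. Put $\beta=\sqrt{qn\log(m+1)/20}$ and $\rho=\beta/(d\sqrt s)$. For $\sigma\in\{0,1\}^m$, let $p_{uv}=1$ inside each of $W_0,\dots,W_m$, let $p_{uv}=q+\sigma_j\rho$ between $W_0$ and $W_j$, and let $p_{uv}=q$ elsewhere. The cluster $C$ is the union of $W_0$ and the sets $W_j$ with $\sigma_j=1$.

Let $U\subset C$ with $|U|\le|C|/2$, and put $a_j=|U\cap W_j|$. Then $d-a_0\ge d/2-n/16\ge n/20\ge d/5$, so
\begin{equation}\label{eq:lb}
h(U,C\setminus U)\ge\frac{a_0n}{40}+\sum_{j=1}^m\Big(\frac{a_j(s-a_j)}2+\frac{\beta a_j}{5\sqrt s}\Big).
\end{equation}
The $j$-th summand is at least $\beta\sqrt{a_j}/8$. For $a_j\ge s/2$ this follows from its second term. For $0<a_j<s/2$ it follows from its first term, because then $s\ge\beta$. Also $a_0n/40\ge\beta\sqrt{a_0}/8$. Since the square root is subadditive and $\beta/8\ge K$, the cluster is $K$-isoperimetric. Part (ii) also follows from \eqref{eq:lb} and $s\le n/8$, because $s-a_1\ge s/2$ when $|U|\le s/2$, and $a_0\ge|U|/2$ when $|U|\ge2s$.

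For (i), choose $\sigma$ uniformly at random. The bit $\sigma_j$ affects only the $sd$ pairs between $W_0$ and $W_j$. The Kullback--Leibler divergence between their two possible laws is at most
\[
\frac{sd\rho^2}{q(1-q)}\le\frac{10\beta^2}{qn}=\frac12\log(m+1).
\]
By the Bretagnolle--Huber inequality \cite[Lemma 2.6]{Tsy09}, any test between two equally likely laws at divergence $\gamma$ errs with probability at least $e^{-\gamma}/4$. The $m$ testing problems are independent, and $C$ determines $\sigma$. So the average success probability is at most
\[
\Big(1-\frac1{4\sqrt{m+1}}\Big)^m\le e^{-\sqrt m/6}.\qedhere
\]
\end{proof}

\begin{remark}
Suppose $\log^3n\le qn\le n/2$. Taking $s=1$ and $m=\lfloor n/8\rfloor$, we see that the best possible constant in place of $K_0$ lies between the orders $\sqrt{qn}\log^{1/2}n$ and $\sqrt{qn}\log^{7/2}n$. We do not know the correct power of the logarithm. Taking $m=1$ and $10K_0\le s\le n/8$, condition \eqref{eq:main} holds for all sizes outside $(s/2,2s)$, and yet recovery fails with constant probability. So the square root cannot be lowered even near a single such size. This is optimality among conditions on the boundary sizes; a particular cluster which violates \eqref{eq:main} may still be recoverable.
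\end{remark}

\subsection{Stochastic Block Model}
If $p_{uv}\ge p>q$ inside $C$, then $C$ is $\frac12(p-q)|C|$-isoperimetric. Theorem \ref{thm:seed} applies when $(p-q)|C|\ge2K_0$. Up to logarithmic factors, this is the usual condition for spectral and convex methods \cite{McS01,CSX14}. For $p=1$ and $q=1/2$ it is the $\sqrt n$ bound for planted cliques. Here our result gives nothing new.

\subsection{Geometric Clusters}
Place $t$ vertices at each site of the grid $[N]^d$, where $d\ge2$. Give excess $\rho$ to all pairs at equal or adjacent sites. We claim that this cluster is $(\rho t/4)$-isoperimetric.

Given $U$ with $|U|\le|C|/2$, let $A$ be the set of sites at which $U$ has a strict majority, and let $a=\min\{|A|,N^d-|A|\}$. Let $y$ be the number of vertices in which $U$ differs from the union of the sites of $A$. Then $|U|\le ta+y$. At least $a^{1-1/d}\ge\sqrt a$ grid edges leave $A$ \cite{BL91}, and each contributes at least $\rho t^2/4$ to the cut. The pairs within sites contribute at least $\rho ty/2$. Hence
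\[
h(U,C\setminus U)\ge\frac{\rho t}4\big(t\sqrt a+y\big)\ge\frac{\rho t}4\sqrt{|U|}.
\]
So the cluster is recovered exactly once $\rho t\ge4K_0$. For fixed $d$ the excess degree is of order $\rho t$, and the noise degree $qn$ may be as large as its square divided by $\mathrm{polylog}(n)$. The condition does not involve $N$. In contrast, the edge expansion of $h$ is $O(\rho t/N)$, which is polynomially small when $t$ is polylogarithmic and $|C|=n^{\Omega(1)}$.

\subsection{Hierarchical Clusters}
Let $q\le1/2$ and $a\ge1$. Arrange cliques of a common size $s_0\ge4a$ as the leaves of a complete binary tree. Between two sibling subtrees with $s$ vertices each, give every pair the excess $as^{-3/2}$. We claim that this cluster is $(a/4)$-isoperimetric.

Given $U$ with $|U|\le|C|/2$, consider the maximal subtrees $T$ in which $U$ has a strict majority. The set $U$ occupies at most half of the sibling $T'$ of such a subtree, so
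\[
h(U\cap T,\,T'\setminus U)\ge\frac a4\sqrt{|T|}\ge\frac a4\sqrt{|U\cap T|}.
\]
Each leaf $T$ outside these subtrees contributes at least $s_0|U\cap T|/4\ge a\sqrt{|U\cap T|}$ through its own pairs. Adding the contributions proves the claim.

Thus the cluster is recovered exactly for $a=4K_0$, although its two halves are joined by only $O(K_0\sqrt{|C|})$ excess edges. When $qn$ is polylogarithmic and $|C|=n^{\Omega(1)}$, all but a polynomially small fraction of the vertices touch none of these edges. The algorithm is the same in all three examples, and it is not told which structure is present.

\end{document}
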